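# On Maximum Coverage and Set Cover in the Set-Streaming Model under Topic Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set-streaming model of Saha and Getoor when sets can also be deleted, as happens when a blog changes its topics. Let there be $n$ elements, $m$ updates, $\mathrm{poly}(n,\log m)$ bits of memory and $p\le n^{1/3}$ passes. We show that, up to factors polylogarithmic in $n$, the best approximation factor is $n/p^3$ for set cover, and $\sqrt{p^3/n}$ for unweighted maximum $k$-coverage in the worst case over $k$. In particular, the factor $\frac14$, which takes one pass without deletions, takes $\tilde\Theta(n^{1/3})$ passes with them. The previous lower bound was $\Omega(\log n/\log\log n)$. If $p\le k$ and $k^2p\log n=o(n)$, the best factor for unweighted maximum $k$-coverage is $(1+o(1))(1-(1-1/k)^p)$, so selecting one greedy set per pass is asymptotically optimal. The lower bounds hold for all randomized algorithms. They use exponentially long streams in which a set may occur many times.

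## 1 Introduction

Coverage problems arise whenever a few sources must be chosen from a large collection so that together they address many needs. Saha and Getoor [23] introduced the set-streaming model for collections too large to be stored. They gave a one-pass $\frac14$ approximation for maximum coverage and an $O(\log n)$ approximation for set cover in $O(\log^2 n)$ passes. In their application the elements are $n$ topics and the sets are blogs. Neither guarantee depends on how many blogs there are.

**Topic Shift:** Blogs lose topics as well as gain them. Section 3.3 of [23] proposes to handle this by lazy deletion, without stating a guarantee. A change of topics amounts to deleting one set and inserting another. Algorithms for streams with deletions are now known [2, 6], but their number of passes grows with the logarithm of the number of sets, which can be linear in $n$. We ask:

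- Under topic shift, how many passes recover the guarantees of [23], regardless of the number of blogs?
- What can be guaranteed with fewer passes?

**Contributions:** We answer both questions for memory polynomial in $n$ and in the logarithm of the stream length.

1. We give an algorithm that makes $O(n^{1/3}\log n)$ passes. For any fixed $\varepsilon>0$ it achieves a factor $1-1/e-\varepsilon$ for weighted maximum coverage, and it achieves $O(\log n)$ for set cover (Sections 2.3 and 2.4).
2. For $p\le n^{1/3}$ passes, we obtain a factor $O(n\log^4n/p^3)$ for set cover and $\Omega(\sqrt{p^3/(n\log^3n)})$ for unweighted maximum coverage (Section 2.5).
3. We prove that the factor must be $\Omega(n/(p^3\log n))$ for set cover and, for some $k$, $O(\sqrt{p^3\log n/n})$ for maximum coverage. For unit weights, $p\le k$ and $k^2p\log n=o(n)$, we determine the best factor up to $1+o(1)$ (Section 3.4). The hard streams have length $2^{O(pn)}$ and contain repeated sets.

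The lower bounds rest on a dimension-free concentration inequality for polymatroids (Section 3.1).

## 2 Coverage Problems in the Dynamic Set-Streaming Model

In this section we define the problems and the model, and give the algorithms.

### 2.1 Background

Let $\mathcal E$ be a known set of $n\ge2$ elements with known nonnegative weights $w$, each of $\mathrm{poly}(n)$ bits. Let $\mathcal X$ be the family of all subsets of $\mathcal E$.

**DEFINITION 1.** Maximum-$k$ Coverage (*MC-k*). *Given a collection of subsets of $\mathcal E$ and $k\le n$, find at most $k$ of them whose union has maximum weight.*

**DEFINITION 2.** Set Cover (*SC*). *Given a collection whose union is $\mathcal E$, find the fewest of its sets whose union is $\mathcal E$.*

Approximation factors are at most 1 for *MC-k* and at least 1 for *SC*. If $C$ is the set of elements covered so far, the *gain* of $S$ is $w(S\setminus C)$. Suppose each selected set has at least $\theta$ times the largest available gain. The usual greedy analysis shows that, for every $k$, the first $\ell$ sets cover at least a fraction

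$$1-(1-\theta/k)^\ell \tag{2.1}$$

of the *MC-k* optimum. For unit weights and constant $\theta$, this gives an $O(\log n)$ approximation for *SC*.

### 2.2 The Dynamic Set-Streaming Model & Related Work

A stream consists of at most $m$ updates. Each update lists a set and either inserts one copy of it or deletes a copy that is present. A set is *live* if a copy remains at the end, and the problem is to be solved on the live sets. An algorithm reads the same stream $p$ times and keeps $s$ bits between updates. It must succeed with probability at least $2/3$ on each stream. Our lower bounds allow it unlimited time and free random bits.

Without deletions, one pass gives $\frac12-\varepsilon$ for *MC-k* [4], and a constant number of passes gives $1-1/e-\varepsilon$ [20]. For *SC* in near-linear space and a constant number $p$ of passes, the best factor is $\Theta(n^{1/(p+1)})$ [7, 9]. Assadi and Sundaresan [3] settle the trade-off for larger space.

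The closest work is that of Assadi and Khanna [2], who first studied these problems with deletions. They obtain $1-1/e-\varepsilon$ for *MC-k* in $O(\log m)$ passes, and $O(\log n)$ for *SC* in $O(\log m\log n)$ passes. Chakrabarti, McGregor and Wirth [6] reduce the space for *MC-k* to $k\,\mathrm{polylog}(n,m)$. These algorithms use less memory than ours.

Assadi and Khanna also show that $r$-round distributed protocols with small messages lose a factor $k^{\Omega(1/r)}$, extending a bound of about $\sqrt k$ for composable core-sets [14]. Through the reduction of [1], they deduce that a constant factor needs $\Omega(\log n/\log\log n)$ passes. Their distributed model admits protocols that lose only $O(rk^{1/(r+1)})$, so that route cannot give our bounds.

Two other results concern different settings. Ene et al. [10] allow updates to single elements of a set, with space that grows with the number of sets. Hajiaghayi, Mittal and Monemizadeh [12] obtain an $\Omega(\log\log k)$ pass bound with deletions under a partition matroid.

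We use one published tool, the $\ell_0$-sampler of [15]. Given a property of sets fixed before a pass, it returns a live set with that property or reports that none exists. It errs with probability at most $\delta$ and uses $\mathrm{poly}(n,\log m,\log\frac1\delta)$ bits.

### 2.3 Multi-Pass Maximum-k Coverage

For unit weights, one sampler for each value of the gain finds a set of largest gain in one pass. By (2.1), $p\le k$ passes of this *simple greedy* algorithm achieve

$$\gamma(p,k)=1-(1-1/k)^p .$$

**Shortcoming of Uniform Sampling.** To select many sets per pass, the algorithms of [2, 6] follow the sample-and-prune method [18]. They sample uniformly among the sets of large gain and measure progress by the logarithm of the number of such sets. That quantity may start at $\Omega(n)$. We instead take sets that maximize random Gaussian scores, and measure progress by the expected maximum score.

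Fix $0<\varepsilon\le\frac1{10}$. A first pass, with one counter per element, finds the largest weight $w^*$ of an element in a live set. We may assume $w^*>0$. A *phase* consists of the passes with the same threshold $\tau$, and $C_0$ is the covered set at the start of the phase. For $g\in\mathbb R^{\mathcal E}$, let

$$\mathrm{score}_g(S)=\sum_{e\in S\setminus C_0}w(e)g_e .$$

**Algorithm 2.1:** PERTURBED GREEDY($\varepsilon$)

```
C ← ∅;  C0 ← ∅;  τ ← n·w*
while τ ≥ ε·w*/n
  do let H denote the live sets of gain at least τ
     draw independent standard Gaussian vectors g_1, ..., g_8n
     in one pass, find for each i a set S_i in H whose score
       under g_i is within ζ = ετ/(2√n) of the largest in H
     if H is empty
       then τ ← τ/(1+ε);  C0 ← C
       else for i ← 1 to 8n
              do if w(S_i \ C) ≥ (1−2ε)τ
                   then select S_i;  C ← C ∪ S_i
return (the selected sets, in order)
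```

The threshold falls only when no live set has gain $\tau$ or more. Hence every live $S$ always satisfies

$$w(S\setminus C)\le w(S\setminus C_0)\le(1+\varepsilon)\tau. \tag{2.2}$$

To implement a pass, round each coordinate of $g_i$ to within $\varepsilon/(16\sqrt n)$. By (2.2) this changes a live set's score by at most $\zeta/4$. Divide the possible scores into $O(1+\sqrt n\|g_i\|_\infty/\varepsilon)$ intervals of length $\zeta/2$. Keep a sampler for each interval, restricted to sets of gain at least $\tau$, and use the highest nonempty one.

There are $F=O(\varepsilon^{-1}\log(n/\varepsilon))$ phases and at most $n$ passes that select a set. We abort if a Gaussian coordinate exceeds a suitable polynomial in $n/\varepsilon$. With $\mathrm{poly}(n/\varepsilon,\log m)$ bits, the probability of an abort or a sampler error is then at most $1/(20n)$.

### 2.4 Analysis of the Algorithm

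Within a phase, define the *width* of a nonempty family $\mathcal H$ of live sets by

$$\omega(\mathcal H)=\mathbb E_g\max_{S\in\mathcal H}\mathrm{score}_g(S).$$

By (2.2), $0\le\omega(\mathcal H)\le2\tau\,\mathbb E\|g\|_\infty\le2\tau\sqrt{2\ln 2n}$. The next lemma says that a pass which covers few elements reduces the width by a large amount.

**LEMMA 2.1.** *Let $\mathcal H\neq\emptyset$ and $\mathcal H'$ be the live sets of gain at least $\tau$ before and after a pass, and let $A$ be the set of elements newly covered in it. Apart from sampler errors and an event of probability at most $2^{-7n}$, either $\mathcal H'=\emptyset$ or*

$$\omega(\mathcal H)-\omega(\mathcal H')\ge\frac{\varepsilon\tau}{22\sqrt{|A|}} .$$

*Proof:* Let $f(g)$ and $f'(g)$ be the largest scores in $\mathcal H$ and $\mathcal H'$. For $D\subseteq\mathcal E$, let $G_D$ be the set of vectors $g$ for which some $S\in\mathcal H$ satisfies

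$$\mathrm{score}_g(S)\ge f(g)-\zeta\quad\text{and}\quad w(S\cap D)>2\varepsilon\tau .$$

The sets $G_D$ are determined before the $g_i$ are drawn. So with probability at least $1-2^n2^{-8n}$, every $G_D$ that contains all the $g_i$ has Gaussian measure at least $\frac12$.

Each $S_i$, whether selected or not, starts the pass with gain at least $\tau$ and ends it with gain below $(1-2\varepsilon)\tau$. Thus $G_A$ contains all the $g_i$, and its measure is at least $\frac12$.

Let $u=\mathbf 1_A/\sqrt{|A|}$. Adding $u$ to $g$ raises the score of $S$ by $w(S\cap A)/\sqrt{|A|}$. By (2.2), every $S\in\mathcal H'$ has $w(S\cap A)\le\varepsilon\tau$. Since $f'\le f$, for $g\in G_A$ we get

$$f(g+u)-f'(g+u)\ge\frac{2\varepsilon\tau}{\sqrt{|A|}}-\zeta-\frac{\varepsilon\tau}{\sqrt{|A|}}\ge\frac{\varepsilon\tau}{2\sqrt{|A|}} .$$

As $u$ is a unit vector, the Cauchy–Schwarz inequality gives

$$\tfrac12\le\Pr[g\in G_A]=\mathbb E\big[\mathbf 1_{G_A+u}(g)\,e^{\langle g,u\rangle-1/2}\big]\le\sqrt{e\Pr[g\in G_A+u]} .$$

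So $G_A+u$ has measure at least $1/(4e)>1/11$. Since $f-f'\ge0$ everywhere, taking expectations proves the lemma. ∎

We now assume that none of the failure events occurs. Their total probability is at most $1/(20n)+n2^{-7n}\le1/(10n)$.

**LEMMA 2.2.** *If $\nu$ elements are covered at the end of some pass, the number of passes made so far is $O(\varepsilon^{-4/3}(\nu+1)^{1/3}\log(n/\varepsilon))$.*

*Proof:* Each phase has at most two passes in which $\mathcal H$ or $\mathcal H'$ is empty. Let the remaining $P$ passes of the loop cover $a_1,\dots,a_P$ new elements, so that $\sum a_i\le\nu$. Summing Lemma 2.1 within each phase gives $\sum a_i^{-1/2}\le44F\sqrt{2\ln2n}/\varepsilon$. By Hölder's inequality,

$$P\le\Big(\sum a_i^{-1/2}\Big)^{2/3}\Big(\sum a_i\Big)^{1/3}=O\big(\varepsilon^{-4/3}\nu^{1/3}\log(n/\varepsilon)\big).\qquad∎$$

**THEOREM 2.1.** *With probability at least $1-1/(10n)$, Algorithm 2.1 makes $O(\varepsilon^{-4/3}n^{1/3}\log(n/\varepsilon))$ passes with $\mathrm{poly}(n/\varepsilon,\log m)$ bits, and for every $k$ its first $k$ sets are a $1-1/e-3\varepsilon$ approximation for MC-k. For unit weights, its whole output is then an $O(\log n)$ approximation for SC.*

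*Proof:* Lemma 2.2 bounds the passes. By (2.2), the bound (2.1) applies with $\theta=1-3\varepsilon$. This settles *MC-k* if at least $k$ sets are selected.

At termination every gain is below $2\varepsilon w^*/n$. So the uncovered elements of live sets have total weight at most $2\varepsilon w^*$. The optimum is at least $w^*$, which settles the case of fewer than $k$ sets. For unit weights no such element remains, so the output is a cover. ∎

### 2.5 Set Cover and Maximum Coverage with Fewer Passes

With fewer passes, we split the elements into blocks and run the algorithm on all blocks in parallel.

**THEOREM 2.2.** *For $1\le p\le n^{1/3}$, there are $p$-pass algorithms using $\mathrm{poly}(n,\log m)$ bits with factor $O(n\log^4n/p^3)$ for SC and factor $\Omega(\sqrt{p^3/(n\log^3n)})$ for unweighted MC-k, for every $k$.*

*Proof:* Take $\varepsilon=\frac1{10}$. Let $\nu$ be the largest integer for which the bound of Lemma 2.2 is less than $p$.

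If there is no such $\nu\ge1$, then $p=O(\log n)$. In one pass we find a largest live set and one live set through each coverable element. This gives a factor $n$ for *SC* and $\max(1/k,k/n)\ge n^{-1/2}$ for *MC-k*, which suffices.

Otherwise $\nu=\Theta(p^3/\log^3n)$, and within $p$ passes a run either terminates or covers more than $\nu$ elements. A run on a block counts only elements of that block, but keeps the global $n$ in its parameters. All runs therefore succeed together with probability at least $0.9$.

For *SC*, use $\lceil n/\nu\rceil$ blocks of size at most $\nu$. Every run terminates and covers its block with $O(\log n)$ times the optimum number of sets. Return all these sets.

For *MC-k*, let $d=\lceil\sqrt{n/\nu}\rceil$. If $k<d$, a largest set achieves $1/d$. Otherwise use $d$ blocks of size at most $d\nu$. Stop after $p$ passes and take the first $\lfloor k/d\rfloor$ sets of each run, or all its sets if it has fewer. Suppose the optimum covers $o$ elements of a block. There are three cases.

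- If the run selected at least $\lfloor k/d\rfloor$ sets, those taken cover $\Omega(o/d)$ elements of the block, by (2.1).
- If it terminated with fewer, they cover at least $o$.
- Otherwise they cover more than $\nu\ge o/d$.

Summing over the blocks gives the factor $\Omega(1/d)$. ∎

## 3 The Cost of Topic Shift

This section proves the lower bounds, all with unit weights. The hard collection has $p$ layers of decoys, and the decoys of layer $j$ lie almost inside a random set $Z_j$ of about $n/k$ elements. Each layer conceals all later layers for one pass. Behind the last layer there may be $k$ sets that cover everything.

Entropies $H$ and mutual informations $I$ are in nats, and $\mathrm{TV}$ is total variation distance. If $U$ is uniform on an integer box of side $L$ and $d$ is an integer vector, then

$$\mathrm{TV}(U,U+d)\le\|d\|_1/L. \tag{3.1}$$

### 3.1 A Spanning Inequality

A random subset of $\mathcal E$ has *density* $\rho$ if it contains each element independently with probability $\rho$. For $Z\subseteq\mathcal E$ and an integer $a$, let

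$$B(Z,a)=\{S\in\mathcal X:|S\setminus Z|\le a\}.$$

A *polymatroid* on $\mathcal X$ is a monotone submodular function $h$ on the subfamilies of $\mathcal X$ with $h(\emptyset)=0$. Write $h(A\mid B)=h(A\cup B)-h(B)$. This quantity is monotone and subadditive in $A$.

For intuition, take $h(A)$ to be the rank of the columns indexed by $A$ in a linear sketch. The next lemma then says that the sets near $Z$ almost always span the sets near an unrelated, slightly sparser $Z'$.

**LEMMA 3.1.** *Let $h$ be a polymatroid on $\mathcal X$. Let $Z'$ and $Z$ be independent, with densities $0<\rho'\le\rho\le1$. For all integers $a'\le a$,*

$$\mathbb E\,h\big(B(Z',a')\mid B(Z,a)\big)\le(\rho'/\rho)^{a-a'}\,h(\mathcal X).$$

*Proof:* Call a pair of families $A^-\subseteq A^+$ an *interval*. For two intervals define

$$\mu([A^-,A^+],[D^-,D^+])=h(A^+\cup D^-)+h(A^-\cup D^+)-h(A^+\cup D^+)-h(A^-\cup D^-).$$

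Submodularity and monotonicity give $\mu\ge0$. Also $\mu$ is additive when either interval is cut in two at an intermediate family.

Let $\lambda=\rho/\rho'$ and $N_Z(i)=[B(Z,i-1),B(Z,i)]$. Define

$$\Phi(Z',Z)=\sum_{i',i\in\mathbb Z}\lambda^{i-i'}\mu\big(N_{Z'}(i'),N_Z(i)\big).$$

Only finitely many terms are nonzero. By additivity,

$$h\big(B(Z',a')\mid B(Z,a)\big)=\sum_{i'\le a',\ i>a}\mu\big(N_{Z'}(i'),N_Z(i)\big)\le\lambda^{a'-a}\,\Phi(Z',Z).$$

It remains to prove $\mathbb E\,\Phi(Z',Z)\le h(\mathcal X)$.

If $Z=Z'$, the terms with $i\ne i'$ vanish, so $\Phi=\mu([\emptyset,\mathcal X],[\emptyset,\mathcal X])=h(\mathcal X)$. Start with $Z=Z'$ of density $\rho'$. One element at a time, redraw membership in $Z$ independently with probability $\rho$. We show that no step increases $\mathbb E\,\Phi$.

Consider the step for an element $e$, and condition on $Y=Z\setminus\{e\}$ and $Y'=Z'\setminus\{e\}$. We have $B(Y+e,i-1)\subseteq B(Y,i)\subseteq B(Y+e,i)$. Put

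$$J^0_Y(i)=[B(Y+e,i-1),B(Y,i)],\qquad J^1_Y(i)=[B(Y,i),B(Y+e,i)].$$

Then $N_{Y+e}(i)$ is cut into $J_Y^0(i)$ and $J_Y^1(i)$, while $N_Y(i)$ is cut into $J_Y^1(i-1)$ and $J_Y^0(i)$. The same holds for $Y'$.

Let $x$ and $x'$ be the indicators of $e\notin Z$ and $e\notin Z'$. By additivity,

$$\Phi(Z',Z)=\sum_{u,v\in\{0,1\}}\lambda^{vx-ux'}\varphi_{uv},\qquad\text{where}\quad\varphi_{uv}=\sum_{i',i}\lambda^{i-i'}\mu\big(J^u_{Y'}(i'),J^v_Y(i)\big).$$

The numbers $\varphi_{uv}$ are nonnegative and do not depend on $x,x'$. We compare their expected coefficients before and after the step.

- If $v=0$, the expectation is unchanged.
- If $(u,v)=(0,1)$, it is $\mathbb E\lambda^x$. This does not increase, since $\lambda\ge1$ and $\Pr[x=1]$ goes from $1-\rho'$ to $1-\rho$.
- If $(u,v)=(1,1)$, it equals 1 before the step. After the step it equals

$$\big(\rho+(1-\rho)\lambda\big)\big(\rho'+(1-\rho')/\lambda\big)=1-(\rho-\rho')^2\le1.\qquad∎$$

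### 3.2 The Hard Collection

Fix integers $k\ge2$ and $q,b\ge1$, and a real $0<\varepsilon\le1$. Here $q$ is the number of layers, and $b$ will bound the communication. Let

$$\eta=\frac1{100q},\qquad h_0=b+\ln(1+1/\eta)+1.$$

Let $\Delta$ be the least integer with

$$2(q+k)\,h_0\,(1+\varepsilon)^{-\Delta/q}\le\eta^2. \tag{3.2}$$

Thus $\Delta=O(q\varepsilon^{-1}\ln(kqb))$. Let $L_j=(2^{n+1}/\eta)^{q+1-j}$ for $0\le j\le q+1$.

We describe a collection by its vector of multiplicities $c=c_1+\dots+c_{q+1}\in\mathbb Z^{\mathcal X}$. The $q+1$ parts are drawn independently.

**Decoys:** For $1\le j\le q$, draw $Z_j$ with density $(1+\varepsilon)^{(q+1-j)/q}/k$, and let $B_j=B(Z_j,(q+1-j)\Delta)$. The entries of $c_j$ on $B_j$ are independent and uniform in $\{0,\dots,L_j-1\}$. Its other entries are zero.

**Planted cover:** Assign each element independently and uniformly to one of $O_1,\dots,O_k$, and draw a fair bit $\beta$. Let $c_{q+1}$ be $\beta$ times the indicator vector of $\{O_1,\dots,O_k\}$.

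For $0\le j\le q$, let $W_j$ consist of the pairs $(Z_i,c_i)$ with $j<i\le q$, the planted sets and $\beta$. Write $c_{>j}=\sum_{i>j}c_i$, and similarly $c_{\ge j}$ and $c_{<j}$. Then

$$\|c_{>j}\|_1\le2^{n+1}L_{j+1}=\eta L_j . \tag{3.3}$$

The next lemma shows that one layer conceals all later ones.

**LEMMA 3.2.** *Fix $1\le j\le q$. Let $(M,Y)$ be finitely supported and independent of $W_{j-1}$, with $Y\in\mathbb Z^{\mathcal X}$. Suppose that $H(Y+U\mid M)-H(Y\mid M)\le h_0$, where $U$ is independent of $(M,Y)$ and uniform on $\{0,\dots,L_j-1\}^{\mathcal X}$. Then*

$$\mathrm{TV}\big((M,Z_j,Y+c_{\ge j},W_j),\ (M,Z_j,Y+c_j,W_j)\big)\le2\eta .$$

*Proof:* For $A\subseteq\mathcal X$, let $U_A$ be $U$ with its entries outside $A$ set to zero. Define

$$h(A)=H(Y+U_A\mid M)-H(Y\mid M).$$

For $D$ disjoint from $A$,

$$h(D\mid A)=I(U_D\,;\,M,\,Y+U_A+U_D). \tag{3.4}$$

This is nonnegative, and by data processing it does not increase as $A$ grows. So $h$ is a polymatroid with $h(\mathcal X)\le h_0$.

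Fix $Z_j$ and $W_j$. We may take $c_j=U_{B_j}$. Let $D$ be the part of the support of $c_{>j}$ outside $B_j$. Write $c_{>j}=d+d'$, with $d$ supported on $D$ and $d'$ on $B_j$.

For an integer vector $u$, let $P_u$ be the law of $(M,Y+U_{B_j}+u)$. Let $\bar P=\mathbb E\,P_{U_D}$ and $f(u)=\mathrm{TV}(P_u,\bar P)$. By (3.4) and the inequalities of Pinsker and Jensen,

$$\mathbb Ef(U_D)\le\sqrt{h(D\mid B_j)/2}.$$

Translation preserves total variation, so for every $u$,

$$\mathrm{TV}(P_0,P_d)=\mathrm{TV}(P_u,P_{u+d})\le f(u)+f(u+d).$$

Average this over $u=U_D$. By (3.1), $\mathbb Ef(U_D+d)\le\mathbb Ef(U_D)+\|d\|_1/L_j$, and also $\mathrm{TV}(P_d,P_{d+d'})\le\|d'\|_1/L_j$. With (3.3) we obtain

$$\mathrm{TV}(P_0,P_{d+d'})\le\sqrt{2h(D\mid B_j)}+\eta .$$

Now average over $Z_j$ and $W_j$. The family $D$ lies in the union of the families $B_i$ with $i>j$ and $B(O_1,0),\dots,B(O_k,0)$. Each has a center independent of $Z_j$, with density smaller by a factor of at least $(1+\varepsilon)^{1/q}$. Each has a radius smaller than that of $B_j$ by at least $\Delta$. Subadditivity and Lemma 3.1 give

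$$\mathbb E\,h(D\mid B_j)\le(q+k)h_0(1+\varepsilon)^{-\Delta/q}\le\eta^2/2,$$

where the last step is (3.2). Jensen's inequality completes the proof. ∎

### 3.3 Splitting the Collection among Players

We share $c$ among $T\ge2$ players. Let $v_0=v_T=0$. Let $v_1,\dots,v_{T-1}$ be uniform on $\{0,\dots,L_0-1\}^{\mathcal X}$, independent of each other and of $W_0$. For $\sigma\in\{1,\dots,T\}$, let $\mathbf P^\sigma$ be the joint law of $W_0$ and the inputs

$$y_t=v_t-v_{t-1}+\begin{cases}c&\text{if }t=\sigma,\\0&\text{otherwise,}\end{cases}\qquad t=1,\dots,T.$$

Under $\mathbf P^\sigma$, the inputs $(y_t)_{t\ne\sigma}$ and the vectors $(v_t)$ determine each other. Replacing $v_t$ by $v_t+c$ turns $\mathbf P^{t+1}$ into $\mathbf P^t$. So (3.1) and (3.3) give

$$\mathrm{TV}(\mathbf P^t,\mathbf P^{t+1})\le\eta . \tag{3.5}$$

The players write messages of fixed lengths on a blackboard in a fixed order. Each message is a function of the writer's input and the earlier messages.

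**LEMMA 3.3.** *Suppose the players write at most $b$ bits, in consecutive stages $0,\dots,q$. Suppose player $\sigma_j$ is silent in stage $j$, where $\sigma_0=T$ and $|\sigma_j-\sigma_{j-1}|=1$. Then under $\mathbf P^T$, any function of the final blackboard equals $\beta$ with probability at most $0.55$.*

*Proof:* Let $\Pi_j$ be the blackboard after stage $j$, and define the *view*

$$V_j=\big(Z_1,\dots,Z_j,\ \Pi_j,\ (y_t)_{t\ne\sigma_j}\big).$$

We prove by induction that, under $\mathbf P^{\sigma_j}$, the law of $(V_j,W_j)$ is within $4j\eta$ of $Q_j\times\mathrm{law}(W_j)$ for some distribution $Q_j$. For $j=0$ the view is a function of $(v_t)$, so it is independent of $W_0$.

Let $j\ge1$ and $\sigma=\sigma_{j-1}$, and work under $\mathbf P^\sigma$. Let $t^*=\min(\sigma,\sigma_j)$. The vector $v_{t^*}$ enters only the inputs of players $\sigma$ and $\sigma_j$. Put

$$M_0=\big(Z_1,\dots,Z_{j-1},(v_t)_{t\ne t^*}\big),\qquad M=(M_0,\Pi_{j-1}),\qquad Y=v_\sigma-v_{\sigma-1}.$$

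The pair $(M,Y)$ and the view $V_{j-1}$ determine each other, and we identify them. Given $M_0$, the vector $Y$ is uniform on a box of side $L_0$. Also $y_\sigma=Y+c$.

**The next view.** Fix $M_0$, $Y$ and $W_{j-1}$. All inputs other than $y_\sigma$ are then fixed, and $c_{<j}$ has its original law given $Z_1,\dots,Z_{j-1}$. Conditioning further on $\Pi_{j-1}=\pi$ amounts to conditioning on

$$(Y+c_{\ge j})+c_{<j}\in R_\pi,$$

where $R_\pi$ is the set of inputs consistent with the messages of player $\sigma$ in $\pi$. Hence the law of $y_\sigma$ given $(M,Y,W_{j-1})$ depends only on $(M,Y+c_{\ge j})$.

The pair $(M,y_\sigma)$ determines every input except that of $\sigma_j$, who is silent in stage $j$. So it determines $\Pi_j$. Therefore $(V_j,W_j)$ is obtained from $(M,Z_j,Y+c_{\ge j},W_j)$ by applying a fixed randomized map $\Gamma$ to the first three entries. Define $\Gamma$ arbitrarily on arguments of probability zero.

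**Adjusting $Q_{j-1}$.** Let $P$ be the true law of $(M,Y)$. Call a value $z$ *bad* if $Q_{j-1}(z)>P(z)/\eta$. The bad values have $P$-probability at most $\eta$. Remove the mass of $Q_{j-1}$ from them and redistribute it in proportion to $P$. The result $Q$ satisfies

$$Q\le(1+1/\eta)P.$$

Recall that $1-\mathrm{TV}$ is the total mass of the pointwise minimum of two laws. For the true law of $(V_{j-1},W_{j-1})$ and the product law, this minimum can decrease only at bad values, and hence by at most $\eta$ in total. So the true law is within $(4j-3)\eta$ of $Q\times\mathrm{law}(W_{j-1})$.

**The entropy condition.** We have $Q(M,Y)\le(1+1/\eta)P(M_0)L_0^{-|\mathcal X|}$. There are at most $2^b$ blackboards, so $\mathbb E_Q[P(M_0)/Q(M)]\le2^b$. By Jensen's inequality,

$$H_Q(Y\mid M)=\mathbb E_Q\ln\frac{Q(M)}{Q(M,Y)}\ge|\mathcal X|\ln L_0-\ln(1+1/\eta)-b .$$

Let $U$ be as in Lemma 3.2. Given $M$, the vector $Y+U$ lies in a box of side $L_0+L_j$. Since $|\mathcal X|L_j\le L_0$, we get $H_Q(Y+U\mid M)\le|\mathcal X|\ln L_0+1$. The difference of the two entropies is thus at most $h_0$.

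**Completing the step.** Lemma 3.2 now applies under $Q\times\mathrm{law}(W_{j-1})$. Replacing $Y+c_{\ge j}$ by $Y+c_j$ costs $2\eta$, and it makes the argument of $\Gamma$ independent of $W_j$. Let $Q_j$ be the law of the resulting output of $\Gamma$. Passing from $\mathbf P^\sigma$ to $\mathbf P^{\sigma_j}$ costs a further $\eta$, by (3.5). The total is $4j\eta$, as claimed.

Finally, $V_q$ contains the whole blackboard and $W_q$ contains $\beta$. By (3.5), $\mathbf P^T$ is within $q\eta$ of $\mathbf P^{\sigma_q}$. The probability of guessing $\beta$ is therefore at most $\frac12+5q\eta=0.55$. ∎

### 3.4 Lower Bounds for MC-k and SC

**THEOREM 3.1.** *There is an absolute constant $K$ with the following property. Let $1\le p\le n$, and consider a randomized $p$-pass algorithm with $s\ge1$ bits that achieves a factor $\alpha$ on all streams of length at most $2^{Kpn}$, repeated sets being allowed.*

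*(a) For unweighted MC-k with $2\le k\le n$, and every $0<\varepsilon\le1$,*

$$\alpha\le(1+2\varepsilon)\Big(1-\Big(1-\frac1k\Big)^p\Big)+\frac{Kkp^2\ln(sn)}{\varepsilon n}.$$

*(b) For SC,*

$$\alpha\ge\frac{n}{Kp^3\ln(sn)}.$$

*Proof:* Take $q=p$, $T=p+1$ and $b=p(p+1)s$, and draw the inputs from $\mathbf P^T$. The stream has $T$ segments. For each set $S$ in a fixed order, segment $t$ makes $y_t(S)$ insertions or $-y_t(S)$ deletions, according to the sign. The multiplicities move through $0,v_1,\dots,v_{T-1},c$, so the stream is valid. Its length is at most $T2^nL_0=2^{O(pn)}$.

The players simulate the algorithm by writing its memory after each segment. They take $p(p+1)$ turns in cyclic order. Group the turns into $p+1$ stages of $p$ consecutive turns. Stage $j$ omits player $T-j$, so Lemma 3.3 applies for every value of the algorithm's random bits. Hence no rule recovers $\beta$ from the output with probability above $0.55$.

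Let $Z=Z_1\cup\dots\cup Z_q$ and $\gamma=\gamma(q,k)$. Elements belong to $Z$ independently, each with probability at most

$$1-\big(1-(1+\varepsilon)/k\big)^q\le(1+\varepsilon)\gamma,$$

where the inequality follows from concavity. By Chebyshev's inequality, with probability at least $0.99$,

$$|Z|\le(1+\varepsilon)\gamma n+10\sqrt{2\gamma n}\le(1+2\varepsilon)\gamma n+50/\varepsilon . \tag{3.6}$$

If $\beta=1$, then $k$ live sets cover $\mathcal E$. If $\beta=0$, every live set has at most $q\Delta$ elements outside $Z$.

(a) If $\beta=0$ and (3.6) holds, any $k$ live sets cover at most

$$(1+2\varepsilon)\gamma n+50/\varepsilon+kq\Delta$$

elements. If $\alpha n$ exceeded this number, the coverage of the output would reveal $\beta$ with probability at least $\frac23-0.01>0.55$. The claim follows, since $\Delta=O(p\varepsilon^{-1}\ln(sn))$.

(b) By enlarging $K$, we may assume $n\ge150$. Take $k=20q$ and $\varepsilon=1$. Let the first player also insert all singletons, so that a cover exists. Since $\gamma\le q/k$, the bound (3.6) gives $|Z|\le n/2$. If in addition $\beta=0$, every cover has at least $n/(2q\Delta)$ sets. If $\alpha k$ were smaller than this, the size of the output would reveal $\beta$ as before. Hence $\alpha\ge n/(40q^2\Delta)$. ∎

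**COROLLARY 3.1.** *Consider algorithms with $\mathrm{poly}(n,\log m)$ bits that work for all stream lengths $m$, and unit weights.*

*(i) If $p\le k$ and $k^2p\log n=o(n)$, the best $p$-pass factor for MC-k is $(1+o(1))(1-(1-1/k)^p)$.*

*(ii) For $p\le n^{1/3}$, the best $p$-pass factor is $\tilde\Theta(n/p^3)$ for SC, and $\tilde\Theta(\sqrt{p^3/n})$ for MC-k in the worst case over $k$. Here $\tilde\Theta$ hides powers of $\log n$.*

*(iii) Achieving a fixed factor in $(0,1-1/e)$ for all $k$ takes $\Omega((n/\log n)^{1/3})$ passes, and $O(n^{1/3}\log n)$ passes suffice.*

*Proof:* On the streams of Theorem 3.1 we have $\ln(sn)=O(\log n)$.

For (i), the case $k=1$ is trivial. Otherwise note that $\gamma(p,k)\ge(1-1/e)p/k$, and apply part (a) with $\varepsilon=\sqrt{k^2p\log n/n}$. Simple greedy gives the matching factor.

For (ii), apply part (a) with $\varepsilon=1$ and $k=1+\lceil\sqrt{n/(p\log n)}\rceil$. For $p\le n^{1/3}$ this gives $\alpha=O(\sqrt{p^3\log n/n})$. Combine this with part (b) and Theorem 2.2.

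The same bound on $\alpha$, together with Theorem 2.1, gives (iii). ∎

Thus, when $k\to\infty$ and $k^3\log n=o(n)$, the factor $\frac14$ takes $(\ln\frac43+o(1))k$ passes.

### 3.5 Discussion

**Named blogs.** Suppose every copy of a set has its own name, each name is inserted once and deleted at most once, and all insertions precede all deletions. Theorem 3.1 still holds for these streams, with $2p-1$ in place of $p$ in its two bounds.

To see this, take $T=2$, $q=2p-1$ and $b=2ps$, and make each turn a stage. Player 1 inserts the blogs $(S,\ell)$ for $1\le\ell\le y_1(S)$. Player 2 deletes those with $\ell\le-y_2(S)=v_1(S)-c(S)$. The final multiplicities are $c$ unless $v_1(S)<c(S)$ for some $S$. By (3.3) this has probability at most $\eta\le0.01$. Since $\frac23-0.02>0.55$, the rest of the proof is unchanged.

**Distinct sets.** If all sets must also be distinct, write $\ell$ in binary on $O(pn)$ new elements, and add one set that covers all the new elements. For *SC* on $N$ elements in total, this gives the weaker bound $\Omega(N/(p^4\ln(sN)))$. A polylogarithmic factor therefore still needs polynomially many passes. We do not obtain the tight exponent in this case.

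**Stream length.** A polynomial bound on the passes requires exponentially long streams, because $O(\log m)$ passes suffice for a constant factor [2, 6]. Our lower bounds make no claim about streams of length polynomial in $n$.

## 4 Related Work on the Techniques

Concealing a distant point behind a cluster underlies the one-pass lower bound for diameter in dynamic streams of Khanna, Padaki, Singal and Waingarten [17]. See [22] for the Euclidean case, and Giliberti and Hajiaghayi [11] for a proof through conditional entropy and submodularity. Random additive shares are used by Hosseini, Lovett and Yaroslavtsev [13] to relate streams to linear sketches. The submodularity of the entropy of independent sums, used in Lemma 3.2, appears in Madiman [19].

When $h(A)$ only records whether $A$ meets a fixed family, Lemma 3.1 is a one-sided concentration inequality of the kind proved by Talagrand [24]. Our proof needs it for arbitrary polymatroids, with a loss only linear in $h(\mathcal X)$.

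Layered instances that yield one layer per round are familiar from parallel optimization [5, 16, 21], and the exponent $\frac13$ already occurs in [16, 21]. Those bounds are for oracle models. Gaussian perturbation is a standard smoothing device in convex optimization [8].

## 5 Conclusion

For streams of unrestricted length with repeated sets, we have determined up to logarithmic factors the trade-off between passes and approximation for both problems of [23] under topic shift, taking unit weights and the worst $k$. For $p\le k$ and small $k$ we have also found the leading constant. Two questions remain open: the best factor for each individual $k$ above $\sqrt{n/p}$, and the exact exponent when all sets are distinct.
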